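\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Linear programming bounds for nonnegative qubit codes: the largest relative distance requires signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many quantum codes, among them all CSS codes, have logical codewords with nonnegative amplitudes. We show that for qubits this restriction has an asymptotic cost. We associate with such a code two binary weight enumerators that obey a linear program, and we construct an auxiliary weight enumerator that proves the program infeasible when the distance is large. It follows that every nonnegative code on $n$ qubits with dimension $M\ge2$ and distance $d$ satisfies $d\le0.1826\,(n-\log_2M)+c_0$, where $c_0$ is an absolute constant. The code may be degenerate and nonadditive. Since stabilizer codes reach relative distance $0.189$, neither CSS codes nor ground spaces of stoquastic Hamiltonians can attain the optimal asymptotic relative distance. They fall strictly below the quantum Gilbert--Varshamov bound at every rate up to $0.08$. We also show that nonnegative codes need $2t\log_2n-O(1)$ redundant qubits to correct a fixed number $t$ of errors, and that the shortest nonnegative permutation-invariant qubit code of distance $d$ has length $d^2$.
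\end{abstract}

\section{Introduction}
\label{sec:intro}

Most codes are designed within a structured family, and one would like to know whether the structure costs distance. To prove that it does, one needs an upper bound for the family that lies below an existence bound for general codes. This is rarely possible at linear distance, because the linear programming bounds \cite{Del73,MRRW77} are usually far from the Gilbert--Varshamov (GV) bound.

The most widely used quantum codes are those of Calderbank, Shor and Steane (CSS) \cite{CS96,Ste96}. For qubits at vanishing rate, random CSS codes have relative distance about $0.110$, and random stabilizer codes have about $0.189$ \cite{CRSS97}. Upper bounds come from the weight enumerators of Shor and Laflamme \cite{SL97}. The bounds that Rains \cite{Rai99} and Ashikhmin and Litsyn \cite{AL99} derived from them exceed $0.3$ at vanishing rate, so they do not decide whether the best CSS codes match the best quantum codes.

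CSS codes belong to the larger family of \emph{nonnegative codes}, which have an orthonormal basis with nonnegative amplitudes. This family contains the codes of Movassagh and Ouyang \cite{MO24} and the permutation-invariant codes of \cite{Ouy14}. It consists exactly of the ground spaces of stoquastic Hamiltonians, when no locality is imposed. Ouyang and Lai \cite{OL21} added nonnegativity to their linear program for permutation-invariant codes. They regarded it as a mild assumption, and yet it tightened their numerical bounds. This raises the question of what nonnegativity costs in general. Its effect on the entanglement of single states was studied in \cite{GF15,Has16}.

For \emph{nondegenerate} CSS codes, classical theory already gives an answer. One of the two classical codes involved has rate at least $1/2$ and distance at least $d$, so the second bound of \cite{MRRW77} gives $d/n\le0.1825+o(1)$. This argument fails for a degenerate code, whose classical codes may have many words of weight below $d$. Degeneracy is a well-known obstacle. Even the quantum Hamming bound was long known for degenerate codes only in special cases \cite{AL99,SK10}, until the recent work \cite{ZC26a}. We are not aware of an earlier bound below the GV value $0.189$ that covers degenerate CSS codes.

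We prove such a bound for all nonnegative qubit codes. If the code has length $n$, dimension $M\ge2$ and distance $d$, then
\begin{align}
d\le0.1826\,(n-\log_2M)+c_0 \label{eq:main-intro}
\end{align}
for an absolute constant $c_0$ (Theorem~\ref{thm:main}). No purity or additivity is assumed. Hence, at every rate up to $0.08$, asymptotically optimal qubit codes are not CSS codes, and no change of basis on individual qubits makes them nonnegative (Corollary~\ref{cor:gv}).

Our proof follows the eigenvalue approach to linear programming bounds \cite{FT05,NS09}, which uses a function that is nearly subharmonic on the Hamming cube. We construct a nonnegative function such that both it and its Fourier transform have this property. One inequality controls bit flips and the other controls phase flips. Because they concern the same function, the unknown low-weight terms of a degenerate code cancel when the two are combined. The two thresholds that arise are known separately. One belongs to the second bound of \cite{MRRW77}. The other belongs to the recent improvement of the binary bounds in \cite{OAI26}, which Alrabiah and Guruswami interpreted through classical-quantum channels \cite{AG26}. That interpretation, together with Renes's duality of channels \cite{Ren18}, suggested pairing them. Our contributions are the function that attains both thresholds at once, and the argument that applies it to degenerate codes down to dimension two. The proof uses no result of \cite{OAI26,AG26,Ren18}.

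The paper proceeds as follows. Sec.~\ref{sec:prelims} fixes notation. Sec.~\ref{sec:enum} introduces the weight enumerators of a nonnegative code and their linear program. Sec.~\ref{sec:aux} defines auxiliary weight enumerators, and Sec.~\ref{sec:connection} constructs them using connection matrices. In Sec.~\ref{sec:lp} we prove \eqref{eq:main-intro}. Sec.~\ref{sec:apps} compares nonnegative and general codes at linear distance, at fixed distance, and under permutation invariance. Sec.~\ref{sec:discussions} lists what remains open.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Functions on the Hamming cube}

For $x\in\zo^n$, let $|x|$ be its Hamming weight. Strings are added modulo 2, and $e_1,\dots,e_n$ are the strings of weight one. For real functions on $\zo^n$ we write
\begin{align}
\ip fg=\sum_xf(x)g(x),\qquad \hat f(z)=\sum_x(-1)^{x\cdot z}f(x).
\end{align}
Then $\ip{\hat f}{\hat g}=2^n\ip fg$ and $\ip{\hat f}g=\ip f{\hat g}$, and transforming twice multiplies a function by $2^n$. The neighbor sum and the Laplacian are
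\begin{align}
(\Gamma f)(x)=\sum_{l=1}^nf(x+e_l),\qquad Lf=\tfrac12(nf-\Gamma f).
\end{align}
Let $\Omega$ denote multiplication by the weight, so that $(\Omega f)(x)=|x|f(x)$. The transform exchanges $L$ and $\Omega$:
\begin{align}
\widehat{Lf}=\Omega\hat f,\qquad \widehat{\Omega f}=L\hat f. \label{eq:exchange}
\end{align}

\subsection{Quantum codes and nonnegativity}

Let $X^x=\bigotimes_lX^{x_l}$, $Z^x=\bigotimes_lZ^{x_l}$ and $Z_l=Z^{e_l}$. An $((n,M,d))$ code is a subspace of $(\mathbb C^2)^{\otimes n}$ with an orthonormal basis $\psi_1,\dots,\psi_M$ such that
\begin{align}
\langle\psi_l|E|\psi_m\rangle=g_E\,\delta_{l,m} \label{eq:KL}
\end{align}
for every Pauli operator $E$ of weight less than $d$, where $g_E$ depends only on $E$ \cite{KL97}. We assume throughout that $2\le M\le2^n$ and $1\le d\le n$.

\begin{definition}
A code is \emph{nonnegative} if its projector has nonnegative entries in the computational basis.
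\end{definition}

This is equivalent to having an orthonormal basis of entrywise nonnegative vectors. Indeed, split a nonnegative projector into irreducible diagonal blocks. By the Perron--Frobenius theorem, each nonzero block has $1$ as a simple eigenvalue with a positive eigenvector, and these eigenvectors form the required basis. The converse is clear.

Products of single-qubit unitaries preserve $n$, $M$ and $d$. Our bounds for general nonnegative codes therefore hold in any product basis.

A Pauli operator removes the signs from the stabilizer generators of a CSS code. Its projector is then a product of matrices $(I+X^x)/2$ and $(I+Z^z)/2$, and so it is nonnegative. A Hamiltonian $H$ is \emph{stoquastic} if its off-diagonal entries are real and nonpositive. For large $c$, its ground space projector is a limit of rescaled powers of the nonnegative matrix $cI-H$, and so it is nonnegative too. Conversely, a code with nonnegative projector $P$ is the ground space of the stoquastic Hamiltonian $-P$.

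\subsection{The spin decomposition}
\label{subsec:spin}

We recall the decomposition of $n$ qubits by total spin, which also underlies the block diagonalization of the Terwilliger algebra \cite{Sch05}. Let $V_w$ be the real span of the vectors $\ket u$ with $|u|=w$, and let
\[
U\ket u=\sum_{l:\,u_l=0}\ket{u+e_l}.
\]
For $0\le j\le n/2$, the space $\cH_j=V_j\cap\ker U^T$ has dimension $m_j=\binom nj-\binom n{j-1}$. Normalizing $U^{w-j}$ gives isometries $\iota_{j,w}:\cH_j\to V_w$ for $j\le w\le n-j$. They satisfy
\begin{align}
U\iota_{j,w}=r_{j,w}\,\iota_{j,w+1},\qquad
U^T\iota_{j,w+1}=r_{j,w}\,\iota_{j,w},\qquad
r_{j,w}=\sqrt{(w-j+1)(n-j-w)}. \label{eq:ladder}
\end{align}
For $w\le n/2$, the space $V_w$ is the orthogonal sum of the images of $\iota_{0,w},\dots,\iota_{w,w}$.

For $w,w'\le n/2$ and $0\le j\le\min(w,w')$, define the $2^n\times2^n$ matrix
\begin{align}
E_j^{ww'}=\iota_{j,w}\,\iota_{j,w'}^T .
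\end{align}
It is invariant under permutations of the qubits, and its $(u,v)$ entry vanishes unless $|u|=w$ and $|v|=w'$. The entries of any matrix with these two properties depend only on the number of ones common to $u$ and $v$. Such matrices therefore form a space of dimension $\min(w,w')+1$. Since
\begin{align}
\tr\big(E_j^{ww'}(E_i^{ww'})^T\big)=m_j\,\delta_{i,j}, \label{eq:orth}
\end{align}
the matrices $E_j^{ww'}$ are an orthogonal basis of that space.

\section{Weight enumerators for nonnegative codes}
\label{sec:enum}

Let $\psi_1,\dots,\psi_M$ be a nonnegative orthonormal basis of an $((n,M,d))$ code, and put $p_l(u)=\psi_l(u)^2$. These probability distributions have two properties.
\begin{enumerate}
\item[(P1)] For $l\ne m$, the supports of $p_l$ and $p_m$ are at Hamming distance at least $d$.
\item[(P2)] For $|z|<d$, the number $\hat p_l(z)$ does not depend on $l$.
\end{enumerate}
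For (P1), take $E=X^x$ with $|x|<d$ in \eqref{eq:KL}. The sum $\sum_u\psi_l(u)\psi_m(u+x)$ vanishes and has nonnegative terms, so every term vanishes. This is our only use of nonnegativity. For (P2), take $E=Z^z$.

We define two enumerators by
\begin{align}
A(x)=\frac1M\sum_l\sum_up_l(u)p_l(u+x),\qquad
B(x)=\frac1M\sum_{l,m}\sum_up_l(u)p_m(u+x).
\end{align}
For a CSS code built from classical codes $C_2\subset C_1$, they are proportional to the indicator functions of $C_2$ and $C_1$.

\begin{lemma}\label{lem:lp}
If a nonnegative $((n,M,d))$ code exists, then the following linear program is feasible.
\begin{align}
\text{Find }\ &A,B:\zo^n\to\mathbb R\ \text{ with }A(0)>0\notag\\
\text{subject to }\ &B\ge A\ge0,\qquad\quad B(x)=A(x)\ \text{ for }|x|<d,\notag\\
&M\hat A\ge\hat B\ge0,\qquad \hat B(z)=M\hat A(z)\ \text{ for }|z|<d. \label{eq:LP}
\end{align}
\end{lemma}
\begin{proof}
Clearly $A(0)>0$. The first line of constraints follows from (P1). We have $M\hat A=\sum_l\hat p_l^{\,2}$ and $\hat B=\frac1M(\sum_l\hat p_l)^2$. The second line thus follows from the Cauchy--Schwarz inequality and (P2).
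\end{proof}

Averaging over permutations reduces \eqref{eq:LP} to a program in $2n+2$ variables, although we will not need this. The program does not require $A$ or $\hat B$ to vanish at weights $1,\dots,d-1$. This is how it allows for degeneracy.

\section{Auxiliary weight enumerators}
\label{sec:aux}

To show that \eqref{eq:LP} is infeasible, we pair $A$ and $B$ with a third function. Unlike the auxiliary enumerator of \cite{OL21}, it does not depend on the code.

\begin{definition}
An \emph{auxiliary weight enumerator of type $(D_1,D_2)$} on $n$ bits is a nonzero function $F:\zo^n\to\mathbb R$ that satisfies, at every point,
\begin{align}
F\ge0,\qquad\hat F\ge0,\qquad LF\le D_1F,\qquad L\hat F\le D_2\hat F .
\end{align}
\end{definition}

Such a function has $F(0)=2^{-n}\sum_z\hat F(z)>0$. Summing the last two inequalities over the cube shows that $D_1,D_2\ge0$. The following rules are immediate.
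\begin{enumerate}
\item[(R1)] The numbers $D_1$ and $D_2$ may be increased.
\item[(R2)] If $F$ has type $(D_1,D_2)$, then $\hat F$ has type $(D_2,D_1)$.
\item[(R3)] Types add under the tensor product $(F\otimes F')(x,y)=F(x)F'(y)$.
\item[(R4)] On one bit, the indicator function of $0$ has type $(1,1)$.
\end{enumerate}

We will build our auxiliary enumerators from the functions
\begin{align}
G_{jj'}^{ww'}(x)=\tr\big(E_j^{ww'}Z^x(E_{j'}^{ww'})^TZ^x\big).
\end{align}
They are positive semidefinite in the upper pair of indices, and their transforms are positive semidefinite in the lower pair.

\begin{lemma}\label{lem:gram}
For fixed $j$, $j'$ and $x$, the matrix $\big(G_{jj'}^{ww'}(x)\big)_{w,w'}$ is the Gram matrix of the operators $\varphi_w=\iota_{j,w}^TZ^x\iota_{j',w}$. Moreover,
\begin{align}
\hat G_{jj'}^{ww'}(z)=2^n\sum_vE_j^{ww'}(v+z,v)\,E_{j'}^{ww'}(v+z,v). \label{eq:Ghat}
\end{align}
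\end{lemma}
\begin{proof}
Cyclicity of the trace gives $G_{jj'}^{ww'}(x)=\tr(\varphi_{w'}\varphi_w^T)$. In the computational basis we have
\[
G_{jj'}^{ww'}(x)=\sum_{u,v}(-1)^{x\cdot(u+v)}E_j^{ww'}(u,v)E_{j'}^{ww'}(u,v),
\]
and the transform of this expression is \eqref{eq:Ghat}.
\end{proof}

\section{Connection matrices}
\label{sec:connection}

Applying $\Gamma$ to $G_{jj'}^{ww'}$ connects neighboring values of $j$, while applying it to the transform connects neighboring values of $w$. We compute both connections and then choose a linear combination that is nearly an eigenvector of each.

Fix real numbers $0<b<a<1/2$, and put
\begin{align}
\rho=\Big(\frac{1-2a}{1-2b}\Big)^2,\qquad
\kappa_0=\rho,\qquad\kappa_1=b(1-\rho),\qquad\kappa_{-1}=(1-b)(1-\rho). \label{eq:kappa}
\end{align}

\begin{lemma}\label{lem:connect-j}
Let $1\le j,j'<\min(w,w')$ and $w,w'<n/2$. Then
\begin{align}
\Gamma G_{jj'}^{ww'}=\sum_{i=j-1}^{j+1}C_{ji}^{ww'}\,G_{ij'}^{ww'},
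\qquad\text{where}\qquad C_{ji}^{ww'}=\frac n{m_i}\,G_{ji}^{ww'}(e_n). \label{eq:connect-j}
\end{align}
The connection matrix $C_{ji}$ is symmetric in $w$ and $w'$. If $n\to\infty$ with $j/n\to b$ and $w/n,\,w'/n\to a$, then $C_{ji}^{ww'}/n\to\kappa_{i-j}$.
\end{lemma}
\begin{proof}
The function $\Gamma G_{jj'}^{ww'}$ is obtained by replacing $E_j^{ww'}$ with $\sum_lZ_lE_j^{ww'}Z_l$ in the definition of $G_{jj'}^{ww'}$. This matrix is permutation-invariant and is supported on the block $(w,w')$. It can therefore be expanded in the matrices $E_i^{ww'}$. By \eqref{eq:orth} and permutation invariance, the coefficient of $E_i^{ww'}$ is $nG_{ji}^{ww'}(e_n)/m_i$. Symmetry follows from Lemma~\ref{lem:gram}.

To evaluate the coefficients, we split off the last qubit. Let a tilde mark the objects of Sec.~\ref{subsec:spin} for $n-1$ qubits. For a unit vector $\xi\in\tilde\cH_j$, put $\xi_w=\tilde\iota_{j,w}\xi$ and $\xi_{j-1}=0$. Define $\vartheta=\vartheta_{j,w}\in[0,\pi/2]$ by $\sin^2\vartheta=(w-j)/(n-2j)$, and set
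\begin{align*}
\xi_w^+&=\cos\vartheta\;\xi_w\otimes\ket0+\sin\vartheta\;\xi_{w-1}\otimes\ket1 &&(w\ge j),\\
\xi_w^-&=\sin\vartheta\;\xi_w\otimes\ket0-\cos\vartheta\;\xi_{w-1}\otimes\ket1 &&(w\ge j+1).
\end{align*}
These are the Clebsch--Gordan formulas for adding one qubit. Substituting \eqref{eq:ladder} for $n-1$ qubits gives
\[
U^T\xi_j^+=0,\qquad U^T\xi_{j+1}^-=0,\qquad U\xi_w^+=r_{j,w}\,\xi_{w+1}^+,\qquad U\xi_w^-=r_{j+1,w}\,\xi_{w+1}^- .
\]
Hence $\xi_w^+=\iota_{j,w}\xi_j^+$ and $\xi_w^-=\iota_{j+1,w}\xi_{j+1}^-$. Since $m_j=\tilde m_j+\tilde m_{j-1}$, we get an orthonormal basis of $\cH_j$ by taking the plus vectors from an orthonormal basis of $\tilde\cH_j$ and the minus vectors from one of $\tilde\cH_{j-1}$.

The operator $Z_n$ preserves the plane spanned by $\xi_w^+$ and $\xi_w^-$, where its matrix is
\[
\begin{pmatrix}\cos2\vartheta&\sin2\vartheta\\ \sin2\vartheta&-\cos2\vartheta\end{pmatrix}.
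\]
By Lemma~\ref{lem:gram}, $G_{ji}^{ww'}(e_n)$ therefore vanishes for $|i-j|>1$, and
\begin{align*}
G_{jj}^{ww'}(e_n)&=\tilde m_j\cos2\vartheta_{j,w}\cos2\vartheta_{j,w'}+\tilde m_{j-1}\cos2\vartheta_{j-1,w}\cos2\vartheta_{j-1,w'},\\
G_{j,j+1}^{ww'}(e_n)&=\tilde m_j\sin2\vartheta_{j,w}\sin2\vartheta_{j,w'},\\
G_{j,j-1}^{ww'}(e_n)&=\tilde m_{j-1}\sin2\vartheta_{j-1,w}\sin2\vartheta_{j-1,w'}.
\end{align*}
In the limit, each cosine tends to $\sqrt\rho$ and each sine to $\sqrt{1-\rho}$. Also $\tilde m_i/m_i\to1-b$ and $\tilde m_{i-1}/m_i\to b$ whenever $i/n\to b$. This gives the limits \eqref{eq:kappa}.
\end{proof}

For the second connection, let $J$ be a set of indices $j$. Write $\mathbf e^{ww'}(u,v)$ for the vector $\big(E_j^{ww'}(u,v)\big)_{j\in J}$, and $R_w$ for the diagonal matrix with entries $r_{j,w}$, $j\in J$.

\begin{lemma}\label{lem:connect-w}
Let $q$ be a positive semidefinite quadratic form on $\mathbb R^J$. Suppose that $\max J<\min(w,w')$ and $w,w'\le n/2-1$. Then for all $u$ and $v$,
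\begin{align}
\sum_{l=1}^nq\big(\mathbf e^{ww'}(u+e_l,v)\big)\ge
\frac{q\big(R_w\,\mathbf e^{w+1,w'}(u,v)\big)}{w+1}
+\frac{q\big(R_{w-1}\,\mathbf e^{w-1,w'}(u,v)\big)}{n-w+1}. \label{eq:connect-w}
\end{align}
\end{lemma}
\begin{proof}
The right side vanishes unless $|u|=w\pm1$, and then only one of its terms can be nonzero. If $|u|=w+1$, then $u$ has $w+1$ neighbors of weight $w$. The corresponding vectors on the left add up to
\[
\big((UE_j^{ww'})(u,v)\big)_{j\in J}=R_w\,\mathbf e^{w+1,w'}(u,v),
\]
by \eqref{eq:ladder}. The claim follows from the convexity of $q$. If $|u|=w-1$, use $U^T$ and the $n-w+1$ neighbors of weight $w$ in the same way.
\end{proof}

The coefficients of our linear combination will come from the next lemma.

\begin{lemma}\label{lem:window}
Let $\nu_1,\nu_{-1}>0$ and $\nu_0\ge0$, and let $\nu_i=0$ for $|i|>1$. For every $\gamma<\nu_0+2\sqrt{\nu_1\nu_{-1}}$, there is a positive definite matrix $S$ of some size $\ell$, with positive entries, such that
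\begin{align}
\sum_{j=1}^\ell\nu_{i-j}S_{jj'}>\gamma\,S_{ij'}\qquad(1\le i,j'\le\ell). \label{eq:window}
\end{align}
\end{lemma}
\begin{proof}
The positive vector $\sigma_j=(\nu_1/\nu_{-1})^{j/2}\sin\frac{\pi j}{\ell+1}$ is an eigenvector of the matrix $(\nu_{i-j})_{i,j=1}^\ell$. Its eigenvalue is $\nu_0+2\sqrt{\nu_1\nu_{-1}}\cos\frac\pi{\ell+1}$, which exceeds $\gamma$ for large $\ell$. Thus $\sigma\sigma^T$ satisfies \eqref{eq:window}. The inequalities are strict, so they survive the addition of a small positive multiple of the identity.
\end{proof}

\begin{theorem}\label{thm:aux}
Let $0<s<\tau<1$, and let
\begin{align}
\delta_1>\frac{\tau^2-s^2}{2(1+s)},\qquad \delta_2>\frac12-\frac{\tau^2-s^2}{2\tau}. \label{eq:thresholds}
\end{align}
For all sufficiently large $n$, there is an auxiliary weight enumerator of type $(\delta_1n,\delta_2n)$ on $n$ bits.
\end{theorem}
\begin{proof}
Define $0<b<a<1/2$ by $s^2=4b(1-b)$ and $\tau^2=4a(1-a)$. Then $\rho=(1-\tau^2)/(1-s^2)$. Put
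\[
g=(a-b)(1-a-b)=\frac{\tau^2-s^2}4,\qquad \mu_1=\frac ga,\qquad\mu_{-1}=\frac g{1-a},\qquad\mu_0=0,
\]
and set $\kappa_i=\mu_i=0$ for $|i|>1$. We have
\[
\kappa_0+2\sqrt{\kappa_1\kappa_{-1}}=1-\frac{\tau^2-s^2}{1+s}>1-2\delta_1,\qquad
2\sqrt{\mu_1\mu_{-1}}=\frac{\tau^2-s^2}\tau>1-2\delta_2 .
\]
Choose $\epsilon\in(0,1)$ so small that both inequalities remain true when their right sides are replaced by $\gamma_1=(1-2\delta_1)/(1-\epsilon)$ and $\gamma_2=(1-2\delta_2)/(1-\epsilon)$. Let $S$ be the matrix of Lemma~\ref{lem:window} for $\kappa$ and $\gamma_1$, and let $T$ be the one for $\mu$ and $\gamma_2$. Neither depends on $n$.

Index $S$ by an interval $J$ of integers that starts at $\lfloor bn\rfloor$, and $T$ by an interval $W$ that starts at $\lfloor an\rfloor$. For large $n$, these indices meet the hypotheses of Lemmas~\ref{lem:connect-j} and \ref{lem:connect-w}. Define
\begin{align}
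F=\sum_{j,j'\in J}\ \sum_{w,w'\in W}S_{jj'}\,T_{ww'}\,G_{jj'}^{ww'}.
\end{align}
By \eqref{eq:orth}, $F(0)>0$.

We first check the two conditions on $F$. Let $\Phi_{ij'}=\sum_{w,w'\in W}T_{ww'}G_{ij'}^{ww'}$. By Lemma~\ref{lem:gram}, each value of $\Phi_{ij'}$ is an inner product of two positive semidefinite matrices. So $\Phi_{ij'}\ge0$, also for $i$ just outside $J$. As $S$ has positive entries, $F=\sum_{j,j'\in J}S_{jj'}\Phi_{jj'}\ge0$.

For $|i-j|\le1$, the symmetric matrix $\big(T_{ww'}C_{ji}^{ww'}/n\big)_{w,w'}$ has fixed size, and by Lemma~\ref{lem:connect-j} it converges to the positive definite matrix $\kappa_{i-j}T$. For large $n$ it therefore dominates $(1-\epsilon)\kappa_{i-j}T$ in the semidefinite order. By \eqref{eq:connect-j} and Lemma~\ref{lem:gram}, at every point of the cube,
\[
\Gamma F\ge(1-\epsilon)n\sum_{j,j'\in J}\ \sum_{i=j-1}^{j+1}\kappa_{i-j}S_{jj'}\Phi_{ij'}
\ge(1-\epsilon)n\gamma_1F=(1-2\delta_1)nF .
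\]
In the second step we dropped the terms with $i\notin J$ and used \eqref{eq:window}. Hence $LF\le\delta_1nF$.

We now check the two conditions on $\hat F$, where $S$ and $T$ exchange roles. Let $q(y)=y^TSy$ and
\[
\Psi^{ww'}(z)=2^n\sum_vq\big(\mathbf e^{ww'}(v+z,v)\big)\ge0 .
\]
By \eqref{eq:Ghat}, $\hat F=\sum_{w,w'\in W}T_{ww'}\Psi^{ww'}$. This is nonnegative because $T$ has positive entries.

Since $r_{j,w}/n\to\sqrt g$, we have
\[
\frac{R_wSR_w}{n(w+1)}\to\mu_1S,\qquad\frac{R_{w-1}SR_{w-1}}{n(n-w+1)}\to\mu_{-1}S .
\]
The limits are positive definite, so for large $n$ each matrix dominates $1-\epsilon$ times its limit. Summing \eqref{eq:connect-w} over $v$, with $u=v+z$, gives
\[
\Gamma\Psi^{ww'}\ge(1-\epsilon)n\big(\mu_1\Psi^{w+1,w'}+\mu_{-1}\Psi^{w-1,w'}\big).
\]
Multiply by $T_{ww'}$, sum over $w,w'\in W$, drop the terms whose first index leaves $W$, and use \eqref{eq:window}. We obtain $\Gamma\hat F\ge(1-\epsilon)n\gamma_2\hat F$, that is, $L\hat F\le\delta_2n\hat F$.
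\end{proof}

\begin{corollary}\label{cor:aux}
Let $\theta_0=0.18258$. There is a constant $n_0$ such that, for every $N\ge1$, there is an auxiliary weight enumerator of type $(D_N,D_N)$ on $N$ bits, with $D_N=\theta_0N+n_0$.
\end{corollary}
\begin{proof}
For $s=1/5$ and $\tau=13/20$, the right sides of \eqref{eq:thresholds} are $51/320$ and $107/520$. Their mean is $0.182572\ldots<\theta_0$. So Theorem~\ref{thm:aux} gives a function $F$, on some number $n$ of bits, with $\delta_1+\delta_2=2\theta_0$. By (R2) and (R3), $F\otimes\hat F$ has type $(\theta_0n_0,\theta_0n_0)$ on $n_0=2n$ bits. Take the tensor product of $\lfloor N/n_0\rfloor$ copies of it, cover the remaining bits by (R4), and apply (R1).
\end{proof}

\section{Linear programming bounds for nonnegative codes}
\label{sec:lp}

We now pair an auxiliary enumerator with a solution of \eqref{eq:LP}. The first lemma is useful when $M$ is large.

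\begin{lemma}\label{lem:large}
Suppose that \eqref{eq:LP} is feasible, that $0\le m<n$, and that there is an auxiliary weight enumerator $F$ of type $(D,D)$ on $n-m$ bits with $D<d$. Then
\begin{align}
M\,(1-D/d)^2\le2^m .
\end{align}
\end{lemma}
\begin{proof}
For $x\in\zo^{n-m}$ and $y\in\zo^m$, put $F_1(x,y)=F(x)\delta_{y,0}$ and $F_2(x,y)=F(x)$. Then $\hat F_1(x,y)=\hat F(x)$ and $\hat F_2(x,y)=2^m\hat F(x)\delta_{y,0}$. All four functions are nonnegative, and
\[
L\hat F_1\le D\hat F_1,\qquad LF_2\le DF_2,\qquad F_1\le F_2,\qquad\hat F_2\le2^m\hat F_1 .
\]
Since $\hat B\ge0$, \eqref{eq:exchange} gives
\begin{align}
\ip B{\Omega F_1}=2^{-n}\ip{\hat B}{L\hat F_1}\le D\ip B{F_1}. \label{eq:mean}
\end{align}
Thus the probability distribution proportional to $BF_1$ has mean weight at most $D$. By Markov's inequality,
\[
\ip A{F_1}\ge\sum_{|x|<d}B(x)F_1(x)\ge(1-D/d)\ip B{F_1}.
\]
In the same way, $A\ge0$ gives $\ip{\hat A}{\Omega\hat F_2}=2^n\ip A{LF_2}\le D\ip{\hat A}{\hat F_2}$, and hence
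\[
\ip{\hat B}{\hat F_2}\ge M\sum_{|z|<d}\hat A(z)\hat F_2(z)\ge M(1-D/d)\ip{\hat A}{\hat F_2}.
\]
Combining these inequalities with Parseval's identity, we get
\[
2^m\ip B{F_1}\ge\ip B{F_2}\ge M(1-D/d)\ip A{F_2}\ge M(1-D/d)\ip A{F_1}\ge M(1-D/d)^2\ip B{F_1}.
\]
The number $\ip B{F_1}\ge A(0)F(0)$ is positive and cancels.
\end{proof}

For $M=2$, Lemma~\ref{lem:large} loses a constant factor in the distance. We avoid this loss by multiplying $F$ by a slowly decaying exponential. This changes the bound on $LF$ very little, and it suppresses the contribution of pairs of distinct codewords.

\begin{lemma}\label{lem:small}
Suppose that \eqref{eq:LP} is feasible, and that there is an auxiliary weight enumerator $F$ of type $(D,D)$ on $n$ bits. Let $0<\lambda<1$ and $D'=D+(1-\lambda)n/2$. If $d>D'$, then
\begin{align}
(M-1)(d-D')\big(\lambda^{D-d}-1\big)\le n/\lambda .
\end{align}
\end{lemma}
\begin{proof}
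Let $F_\lambda(x)=\lambda^{|x|}F(x)$. The transform of $\lambda^{|x|}$ is $(1+\lambda)^{n-|z|}(1-\lambda)^{|z|}$. So $\hat F_\lambda$ is a multiple of a convolution of nonnegative functions, and $\hat F_\lambda\ge0$. Neighbors differ in weight by one, so
\begin{align}
\lambda^{|x|+1}(\Gamma F)(x)\le(\Gamma F_\lambda)(x)\le\lambda^{|x|-1}(\Gamma F)(x). \label{eq:tilt}
\end{align}
The left inequality and $\Gamma F\ge(n-2D)F$ give $LF_\lambda\le D'F_\lambda$.

Put $\Delta=B-A$. Then $0\le\Delta\le B$, and $\Delta$ vanishes at weights below $d$. The transform of $MA-B=(M-1)A-\Delta$ is nonnegative and also vanishes at weights below $d$. By \eqref{eq:exchange}, $\ip{MA-B}{(d-L)F_\lambda}\le0$, which reads
\begin{align}
(M-1)\ip A{(d-L)F_\lambda}\le\ip\Delta{(d-L)F_\lambda}. \label{eq:key}
\end{align}

Consider the left side of \eqref{eq:key}. As in \eqref{eq:mean}, the distribution proportional to $BF$ has mean weight at most $D$. Jensen's inequality gives $\ip B{F_\lambda}\ge\lambda^D\ip BF$. Since $\ip\Delta{F_\lambda}\le\lambda^d\ip BF$, we obtain
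\[
\ip A{(d-L)F_\lambda}\ge(d-D')\ip A{F_\lambda}\ge(d-D')(\lambda^D-\lambda^d)\ip BF .
\]

For the right side, $d\le n$ and \eqref{eq:tilt} give
\[
(d-L)F_\lambda\le\tfrac12(n+\Gamma)F_\lambda\le\tfrac12\lambda^{|x|-1}(n+\Gamma)F .
\]
The function $\frac12(n+\Gamma)F=(n-L)F$ is nonnegative, and $\ip B{LF}=2^{-n}\ip{\hat B}{\Omega\hat F}\ge0$. Therefore
\[
\ip\Delta{(d-L)F_\lambda}\le\lambda^{d-1}\ip B{(n-L)F}\le n\lambda^{d-1}\ip BF .
\]
Substitute both bounds into \eqref{eq:key} and divide by $\lambda^d\ip BF>0$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that every nonnegative $((n,M,d))$ qubit code with $M\ge2$ satisfies
\begin{align}
d\le0.1826\,(n-\log_2M)+c_0 .
\end{align}
In particular, this holds for every CSS code and every ground space of a stoquastic qubit Hamiltonian of dimension at least two.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lp}, the program \eqref{eq:LP} is feasible. Put $k=\log_2M$ and $\theta=0.1826$, and define the constants $\eta=1-\theta_0/\theta>0$ and $k_0=\log_2(2/\eta^2)$.

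Suppose first that $k\ge k_0$. Let $m=\lfloor k-k_0\rfloor$ and $N=n-m$. Then $1\le N\le n-k+k_0+1$ and $2^m<M\eta^2$. By Corollary~\ref{cor:aux} and Lemma~\ref{lem:large}, either $d\le D_N$ or $1-D_N/d<\eta$. In both cases
\[
d\le\frac{D_N}{1-\eta}\le\theta N+2n_0\le\theta(n-k)+k_0+1+2n_0 .
\]

Suppose now that $k<k_0$. Let $\epsilon=\theta-\theta_0$, $\lambda=1-\epsilon$ and $D=D_n$. If $d\ge\theta n+n_0$, then $d-D'\ge\epsilon n/2$, and Lemma~\ref{lem:small} gives $\lambda^{D-d}\le1+2/(\epsilon\lambda)$. This bounds $d-D$ by an absolute constant $c_1>0$. So in either event
\[
d\le\theta n+n_0+c_1\le\theta(n-k)+k_0+n_0+c_1 .
\]
The theorem follows with $c_0=k_0+1+2n_0+c_1$.
\end{proof}

\section{Applications}
\label{sec:apps}

\subsection{Separation from stabilizer codes at linear distance}

Let $\phi(\delta)=h_2(\delta)+\delta\log_23$, where $h_2$ is the binary entropy. The quantum GV bound \cite{CRSS97} states the following. If $0<\delta<3/4$ and $0<R<1-\phi(\delta)$, then for all large $n$ there is a stabilizer code of length $n$ and distance at least $\delta n$ that encodes at least $Rn$ qubits.

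\begin{corollary}\label{cor:gv}
For every $R\in[0,0.08]$ there is a $\delta>0$ such that, for all large $n$, some stabilizer code on $n$ qubits has $M\ge\max(2,2^{Rn})$ and $d\ge\delta n$, while no nonnegative code does. For $R=0$ one may take any $\delta\in(0.1826,\,0.189]$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and the GV bound, it suffices that $\delta>0.1826(1-R)$ and $\phi(\delta)<1-R$. The claim for $R=0$ follows from $\phi(0.189)<0.999$.

In general take $\delta=0.168(1-R)/0.92$. The first condition holds because $0.168/0.92>0.1826$. The function $\phi$ is concave with $\phi(0)=0$, so $\phi(\delta)/\delta$ decreases. Since $\delta\ge0.168$ and $\phi(0.168)<0.9194$, we get $\phi(\delta)\le\delta\,\phi(0.168)/0.168<1-R$.
\end{proof}

In physical terms, a qubit code with $d>0.1826n+c_0$ is not the ground space of any Hamiltonian that is stoquastic in a product basis, however nonlocal its terms may be.

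\subsection{Codes of fixed distance}

At the other extreme of the rate, the program \eqref{eq:LP} makes a nonnegative code pay the classical sphere-packing cost twice. The proof uses the polynomial method of \cite{AL99}.

\begin{theorem}\label{thm:hamming}
Let $t\ge1$ and $n\ge8t^2$. Every nonnegative $((n,M,2t+1))$ code satisfies $M\binom nt^2\le2^n$.
\end{theorem}
\begin{proof}
Let $V=\binom nt$, and let $f(x)$ count the strings $y$ with $|y|=|x+y|=t$. Then $f$ vanishes at weights above $2t$, and $\hat f=K^2$, where $K(x)=\sum_{|y|=t}(-1)^{x\cdot y}$.

We claim that $\hat f\ge Vf$. This is clear if $x=0$ or $|x|>2t$. If $0<|x|\le2t$, then a uniformly random $y$ of weight $t$ shares a one with $x$ with probability at most $2t^2/n\le1/4$. So $f(x)\le V/4$ and $K(x)\ge V/2$, which proves the claim. Now \eqref{eq:LP} gives
\[
2^n\ip Af=2^n\ip Bf=\ip{\hat B}{\hat f}\ge V\ip{\hat B}f=VM\ip{\hat A}f=VM\ip A{\hat f}\ge V^2M\ip Af,
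\]
and $\ip Af>0$.
\end{proof}

For fixed $t$, the redundancy $n-\log_2M$ of a nonnegative code is thus at least $2t\log_2n-O(1)$. At large lengths $n=4^r-1$, CSS codes from binary BCH codes have redundancy $2t\log_2(n+1)$, so the leading term is sharp. At the same lengths, stabilizer codes from quaternary BCH codes have redundancy $\lceil3t/2\rceil\log_2(n+1)$, which is smaller for $t\ge2$. Both families are given in \cite{AKS07}. For $t=1$, the codes of \cite{Got96} have redundancy $\log_2n+2$ when $n\ge8$ is a power of two. Along these lengths, nonnegativity costs a polynomial factor in the dimension for every fixed $t\ge1$.

\subsection{Permutation-invariant codes}

We return to the setting of \cite{OL21}, in which the code lies in the symmetric subspace. Here (P1) and (P2) give a bound in closed form.

\begin{theorem}\label{thm:pi}
Every nonnegative permutation-invariant $((n,M,d))$ qubit code with $M\ge2$ satisfies
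\begin{align}
M\,d(d+1)\le2(n+d).
\end{align}
In particular, $n\ge d^2$.
\end{theorem}
\begin{proof}
Let $\pi_l$ be the distribution of $|u|$ under $p_l$. The support of $p_l$ is a union of complete weight classes. By (P1), the supports of $\pi_l$ and $\pi_m$ are therefore at distance at least $d$ in $\{0,\dots,n\}$ for $l\ne m$. By (P2), the signed measure $\pi_l-\pi_m$ annihilates every polynomial of degree less than $d$. It must change sign at least $d$ times, because otherwise one of these polynomials would agree with it in sign on its whole support.

List the occupied weights in increasing order, and label each by the codeword that occupies it. Let $N_l$ be the number of maximal runs of the label $l$. The sign changes give $N_l+N_m\ge d+1$ for all $l\ne m$. Averaging over pairs gives $\sum_lN_l\ge M(d+1)/2$. Consecutive runs are at least $d$ apart, so $n\ge d\,\big(M(d+1)/2-1\big)$.
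\end{proof}

The gnu codes of \cite{Ouy14} include a nonnegative code with $M=2$, distance $d$ and length $d^2$ (see also \cite{OB26}). So $d^2$ is the exact minimum length. Without the sign restriction the order is still quadratic \cite{ZC26b}, but length $d^2-d+1$ is attainable for every odd $d\ge3$ \cite{AAB24}.

At $n=12$, Theorem~\ref{thm:pi} gives $M\le4$ for $d=2$, gives $M\le2$ for $d=3$, and excludes $d=4$. The bound in \cite[Table I]{OL21} is $M\le13$ in all three cases. The theorem also shows that the seven-qubit code of \cite{PR04}, which is listed in \cite[Table III]{OL21}, cannot have nonnegative Dicke coefficients.

\section{Discussions}
\label{sec:discussions}

A nonnegative code can satisfy the Knill--Laflamme conditions for bit flips only by keeping the supports of its codewords far apart. A general code can also use cancellation. We have shown that qubit codes of low rate need this cancellation to reach the optimal relative distance, and that neither degeneracy nor nonadditivity can replace it.

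Theorems~\ref{thm:main} and \ref{thm:hamming} use only (P1) and (P2). They therefore also hold for codes with arbitrary phases, provided that the supports of the basis vectors are at mutual distance at least $d$. Theorem~\ref{thm:main} has a classical reading as well. Suppose that a secret bit is split into $n$ one-bit shares, so that any $d-1$ shares reveal nothing and any $n-d+1$ shares determine the secret. Then $d\le0.1826n+c_0$, whether or not the scheme is linear.

Several questions remain. The constant $c_0$ comes from a limiting argument and we have not computed it, so Theorem~\ref{thm:main} gives no information about short codes. The best relative distance of nonnegative codes lies between $0.110$ and $0.1826$. A substantial improvement of the upper value would also improve what the classical bounds give for nondegenerate CSS codes. We have not established a separation at all constant rates between $0.08$ and $1$, nor for qudits. Finally, (P1) relies on exact error detection, and it would be useful to know how much of the separation survives for the approximate codes considered in \cite{OL21}.

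\begin{thebibliography}{99}

\bibitem{Del73} P. Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.

\bibitem{MRRW77} R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, pp.~157--166, 1977.

\bibitem{CS96} A. R. Calderbank and P. W. Shor, ``Good quantum error-correcting codes exist,'' \emph{Phys. Rev. A}, vol.~54, pp.~1098--1105, 1996.

\bibitem{Ste96} A. M. Steane, ``Multiple particle interference and quantum error correction,'' \emph{Proc. R. Soc. London A}, vol.~452, pp.~2551--2577, 1996.

\bibitem{CRSS97} A. R. Calderbank, E. M. Rains, P. W. Shor, and N. J. A. Sloane, ``Quantum error correction and orthogonal geometry,'' \emph{Phys. Rev. Lett.}, vol.~78, pp.~405--408, 1997.

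\bibitem{SL97} P. Shor and R. Laflamme, ``Quantum analog of the MacWilliams identities for classical coding theory,'' \emph{Phys. Rev. Lett.}, vol.~78, pp.~1600--1602, 1997.

\bibitem{Rai99} E. M. Rains, ``Quantum shadow enumerators,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, pp.~2361--2366, 1999.

\bibitem{AL99} A. Ashikhmin and S. Litsyn, ``Upper bounds on the size of quantum codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, pp.~1206--1215, 1999.

\bibitem{MO24} R. Movassagh and Y. Ouyang, ``Constructing quantum codes from any classical code and their embedding in ground space of local Hamiltonians,'' \emph{Quantum}, vol.~8, 2024.

\bibitem{Ouy14} Y. Ouyang, ``Permutation-invariant quantum codes,'' \emph{Phys. Rev. A}, vol.~90, 062317, 2014.

\bibitem{OL21} Y. Ouyang and C.-Y. Lai, ``Linear programming bounds for quantum channels acting on quantum error-correcting codes,'' arXiv preprint, Aug. 2021.

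\bibitem{GF15} T. Grover and M. P. A. Fisher, ``Entanglement and the sign structure of quantum states,'' \emph{Phys. Rev. A}, vol.~92, 042308, 2015.

\bibitem{Has16} M. B. Hastings, ``How quantum are non-negative wavefunctions?'' \emph{J. Math. Phys.}, vol.~57, 015210, 2016.

\bibitem{SK10} P. Sarvepalli and A. Klappenecker, ``Degenerate quantum codes and the quantum Hamming bound,'' \emph{Phys. Rev. A}, vol.~81, 032318, 2010.

\bibitem{ZC26a} Y.-X. Zhang and J.-L. Chen, ``Degeneracy cannot violate the quantum Hamming bound,'' arXiv:2606.15558, 2026.

\bibitem{FT05} J. Friedman and J.-P. Tillich, ``Generalized Alon--Boppana theorems and error-correcting codes,'' \emph{SIAM J. Discrete Math.}, vol.~19, pp.~700--718, 2005.

\bibitem{NS09} M. Navon and A. Samorodnitsky, ``Linear programming bounds for codes via a covering argument,'' \emph{Discrete Comput. Geom.}, vol.~41, pp.~199--207, 2009.

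\bibitem{OAI26} OpenAI, ``Ten advances in mathematics and theoretical computer science,'' chapter on binary and spherical codes, 2026.

\bibitem{AG26} O. Alrabiah and V. Guruswami, ``Binary code rate bounds via classical-quantum channels,'' preprint, 2026.

\bibitem{Ren18} J. M. Renes, ``Duality of channels and codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, pp.~577--592, 2018.

\bibitem{KL97} E. Knill and R. Laflamme, ``Theory of quantum error-correcting codes,'' \emph{Phys. Rev. A}, vol.~55, pp.~900--911, 1997.

\bibitem{Sch05} A. Schrijver, ``New code upper bounds from the Terwilliger algebra and semidefinite programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~2859--2866, 2005.

\bibitem{AKS07} S. A. Aly, A. Klappenecker, and P. K. Sarvepalli, ``On quantum and classical BCH codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, pp.~1183--1188, 2007.

\bibitem{Got96} D. Gottesman, ``Class of quantum error-correcting codes saturating the quantum Hamming bound,'' \emph{Phys. Rev. A}, vol.~54, pp.~1862--1868, 1996.

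\bibitem{OB26} Y. Ouyang and G. K. Brennen, ``A theory of quantum error correction for permutation-invariant codes,'' arXiv:2602.13638, 2026.

\bibitem{ZC26b} Y.-X. Zhang and J.-L. Chen, ``Optimal lengths of permutation-invariant quantum codes,'' arXiv:2612.00683, 2026.

\bibitem{AAB24} A. Aydin, M. A. Alekseyev, and A. Barg, ``A family of permutationally invariant quantum codes,'' \emph{Quantum}, vol.~8, 1321, 2024.

\bibitem{PR04} H. Pollatsek and M. B. Ruskai, ``Permutationally invariant codes for quantum error correction,'' \emph{Linear Algebra Appl.}, vol.~392, pp.~255--288, 2004.

\end{thebibliography}

\end{document}
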